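# Sub-quadratic Bernoulli Factory MCMC without Ratio Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bernoulli factory MCMC makes exact accept-reject decisions from coins whose probabilities are intractable likelihood factors. With $n$ factors and no likelihood ratio estimator, the best known cost is of order $n^2$ per decision, and the coins are flipped only at the current and proposed parameter values. We ask what is gained by flipping them elsewhere, and give an exact algorithm with matching lower bounds. For factors that are polynomials of fixed degree in the parameter, the optimal expected cost is of order $n$. For analytic factors the optimal cost outside an event of small probability is of order $n\log^2 n$, and for $\beta$-Hölder factors with $\beta>2$ it is of order $n^{\beta/(\beta-1)}$. In both classes the expected cost of every exact factory remains at least quadratic. For a scalar parameter and any run length, an exact stationary run typically costs no more than any method, exact or not, needs to estimate the posterior mean to the corresponding accuracy.

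**MSC2020 subject classifications:** Primary 65C05; Secondary 62F15

## 1 Introduction to Off-site Bernoulli Factories

Intractable likelihood models often lead to posteriors of the form
$$\pi(\theta\mid x)\propto \pi_0(\theta)\prod_{i=1}^n p_i(\theta),$$
where $\pi_0$ is tractable and the $p_i(\theta)\in[0,1]$ are not. We suppose that for any $i$, and any $t$ in a parameter set $\mathcal T$, we can flip independent coins with probability of heads $p_i(t)$. For instance, we may run a simulator at $t$ and check whether it reproduces observation $i$. Barker's algorithm accepts a move from $\theta$ to $\vartheta$ with probability
$$\alpha=\frac{R}{1+R},\qquad R=R_0\prod_{i=1}^n\frac{p_i(\vartheta)}{p_i(\theta)},$$
where $R_0>0$ collects the tractable terms and all $p_i(\theta),p_i(\vartheta)$ are positive. A *Bernoulli factory* turns the available coins into a coin of probability exactly $\alpha$. We measure its cost by the number $T$ of flips.

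The 2-coin algorithm [1] solves this problem at a cost that is typically exponential in $n$. Stumpf-Fétizon and Gonçalves [2] reduce it to $O(n^2)$ for regular models with their *Cascading 2-coin algorithm* (C2C), which matches tuned pseudo-marginal algorithms [3]. Known improvements need more than coins. The C2C reaches $O(n^{3/2})$ or $O(n)$ given a bounded estimator of the likelihood ratio, and correlated pseudo-marginal methods reach about $n^{3/2}$ by controlling the simulator's random numbers [4]. Neither is available for a closed simulator or a quantum device.

These methods consult the likelihood only at $\theta$ and $\vartheta$, although any sampler that explores $\mathcal T$ must be able to flip coins throughout it. We call flips at other values *off-site*, and determine how much they help. To our knowledge, the resulting algorithms are the first exact ones with sub-quadratic cost under coin access alone.

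Distant evaluations are familiar in approximate methods. They underlie smoothed simulated likelihoods [5], optimal rates in derivative-free stochastic optimisation [6], and parameter-shift rules for quantum circuits [7]. Our bias-variance trade-off is the one from optimal recovery [8], so the exponent $\beta/(\beta-1)$ is the classical one for estimating a derivative. The new point is that exact simulation attains it, in a sense that we characterise.

Our construction borrows the bridged exchange algorithm [9], the generation of exponential variables from coins [10], and the idea of repairing an approximate sampler through a rarely used factory, as in [11]. Information bounds on the expected cost of single-coin factories appear in [12].

We recall the C2C in Section 1.1 and define our cost criterion in Section 1.2. Section 2 presents the algorithm, and Section 3 establishes its optimality for single decisions before turning to whole runs. Proofs are in the appendices.

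### 1.1 The Cascading 2-coin Algorithm for Linear Log-odds

Given constants $c_0,c_1>0$ and coins $q_0,q_1$, the 2-coin algorithm picks $J\in\{0,1\}$ with probability proportional to $c_J$ and flips the $q_J$-coin. It returns $J$ on heads and otherwise starts again, so its output has odds $c_1q_1/(c_0q_0)$. The C2C places such algorithms at the leaves of a binary tree. Each internal node calls its two children until they agree, which multiplies their odds.

We need only the case of identical leaves. Let $a\in\mathbb R$ and $A\ge0$ be known, and suppose that we can sample a variable $V\in\{-1,0,1\}$. Let $m\ge1$ be the smallest power of two with $m\ge A$. At each of $m$ leaves, set
$$c_1=e^{a/m},\quad c_0=1,\quad q_1=e^{-(A/m)\mathbb P(V=-1)},\quad q_0=e^{-(A/m)\mathbb P(V=1)}.$$
These are Poisson coins: draw $\mathrm{Poisson}(A/m)$ copies of $V$ and return heads if none equals $-1$, respectively $1$. The following is essentially [2, Proposition 4].

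**Proposition 1 (Linear log-odds).** *This cascade returns a coin with log-odds $a+A\,\mathbb E V$, using at most $6A(1+A)$ copies of $V$ on average.*

### 1.2 The Two-point Scaling Problem

The quadratic cost has a simple explanation. Raising every $p_i(\vartheta)$ by $1/n$ changes $\log R$ by a constant, yet takes about $n^2$ flips at $\vartheta$ to detect. However, a typical step has length $n^{-1/2}$, and a sufficiently smooth function cannot rise by $1/n$ over that distance without changing much more further away. Off-site flips can detect the larger change.

Exactness also requires sensitivity to tiny, rapidly oscillating perturbations, which off-site flips do not reveal any faster. These can be handled on a rare event, so we need a criterion that separates typical from expected cost.

**Definition 1 (Trimmed cost).** For $\delta\in[0,1]$, the trimmed cost of a factory is
$$\rho_\delta=\inf\{\mathbb E[T\,1_G]:\mathbb P(G)\ge1-\delta\}.$$

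Thus $\rho_0=\mathbb ET$. Suppose that each of $N$ iterations has trimmed cost below $\rho$ at level $\gamma/N$. By a union bound and Markov's inequality, the run uses at most $N\rho/\gamma$ flips with probability at least $1-2\gamma$.

## 2 Off-site 2-coin Algorithms

Write $\Delta f=f(\vartheta)-f(\theta)$ and $\sigma(y)=1/(1+e^{-y})$. Smoothness enters the algorithm only through the following assumption.

**Assumption 1 (Difference rule).** We know a *weight* $\lambda\ge0$, a *bias* $b\ge0$, and the law of a pair $(s,\tau)\in\{-1,1\}\times\mathcal T$, such that $\mu(f)=\lambda\,\mathbb E[sf(\tau)]$ satisfies
$$|\Delta p_i-\mu(p_i)|\le b\qquad(i=1,\dots,n).$$

The *trivial rule* $\mu=\Delta$ has $\lambda=2$ and $b=0$, so we may always take $\lambda\le2$. The aim is to make $\lambda$ small.

**Example 1 (Riesz rule).** Let $\phi_j=(2j-1)\pi/(2D)$ and $w_j=1/(4D^2\sin^2(\phi_j/2))$ for $j=1,\dots,2D$. Riesz's formula [13] states that $\sum_jw_j=1$ and that every trigonometric polynomial $F$ of degree at most $D$ satisfies
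$$F'(\phi)=D\sum_j(-1)^{j+1}w_jF(\phi+\phi_j).$$
Taking $F(\phi)=f(t+h\sin\phi)$ at $\phi=0$ shows that
$$\nu_t(f)=\frac Dh\sum_j(-1)^{j+1}w_j\,f(t+h\sin\phi_j)$$
equals $f'(t)$ for every polynomial $f$ of degree at most $D$. Hence $\mu(f)=\int_\theta^\vartheta\nu_t(f)\,dt$ is a rule of weight $D|\vartheta-\theta|/h$ that has no bias on such polynomials. To sample it, draw $t$ uniformly between $\theta$ and $\vartheta$, and draw $j$ with probability $w_j$.

### 2.1 Linearising the Odds

A rule approximates differences, whereas $R$ involves ratios. We bridge this gap with exponential clocks. If a $q$-coin first shows heads at flip $M$, then a $\mathrm{Gamma}(M,1)$ variable is exponential with rate $q$. Generating it costs $1/q$ flips on average.

Fix an integer $k\ge1$ and put $p_{ij}=p_i(\theta)+(j/k)\Delta p_i$ for $j=0,\dots,k$. A $p_{ij}$-coin is a mixture of the coins at $\theta$ and $\vartheta$. For $j=1,\dots,k$, draw independent exponentials $E_{ij}$, with rate $p_{ij}$ on *side 1* and rate $p_{i,j-1}$ on *side 0*. Set
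$$W_i=\frac1k\sum_{j=1}^kE_{ij},\qquad S=\sum_iW_i,\qquad \ell=\log R_0+\sum_iW_i\,\Delta p_i.$$
The joint densities $f_1,f_0$ of the clocks on the two sides satisfy $f_1e^{\ell}=Rf_0$, or equivalently
$$f_1\,\sigma(\ell)=R\,f_0\,\sigma(-\ell).\tag{1}$$
It therefore suffices to flip coins with log-odds $\ell$, which is linear in the $p_i$.

For any rule $\mu$, let $\mathrm{LIN}(a,W,\mu)$ be the cascade of Section 1.1 with $A=\lambda\sum_iW_i$ and the following $V$. Draw $i$ with probability proportional to $W_i$, draw $(s,\tau)$, and multiply a flip of the $p_i(\tau)$-coin by $s$. The output has log-odds $a+\sum_iW_i\,\mu(p_i)$.

### 2.2 Auditing the Rule

The log-odds of $\mathrm{LIN}(\log R_0,W,\mu)$ equal $\ell-d$, where
$$d=\sum_iW_i\{\Delta p_i-\mu(p_i)\},\qquad |d|\le\eta:=bS.$$
When $b>0$, we remove this error with *audit coins* of probability $1/2+d/(4\eta)$. To obtain one, note that $\Delta-\mu$ can be sampled as a rule of weight $\lambda+2$. The call $\mathrm{LIN}(0,W/\eta,\Delta-\mu)$ has probability $q=\sigma(d/\eta)\in[\sigma(-1),\sigma(1)]$. We pass its outputs to a fixed factory for $q\mapsto1/2+\sigma^{-1}(q)/4$, which exists by Lemma 1(a).

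Audit coins are expensive, but the algorithm requests them only with probability $O(\eta)$.

**Algorithm 1 (Off-site 2-coin algorithm).**

```
function OFFSITE
    loop
        J ~ Bernoulli(1/2); draw the clocks of side J and form W
        if AUDITED(W) = J then return J

function AUDITED(W)
    if η > 1 then return LIN(log R0, W, Δ)            (fallback)
    loop
        C ← LIN(log R0, W, μ)
        flip Poisson(2η) audit coins
        if all of them equal C then return C
```

To state its cost, define
$$B=\sum_i\frac1{\min\{p_i(\theta),p_i(\vartheta)\}},\qquad \chi=\sum_i\frac{(\Delta p_i)^2}{p_i(\theta)p_i(\vartheta)},\qquad L=2e^{\chi/(4k)}.$$
Let $F$ be the event that an audit or a fallback occurs. Let $T_1$ count the flips spent on them, and put $T_0=T-T_1$.

**Proposition 2 (Validity and cost).** *Under Assumption 1 with $\lambda\le2$, Algorithm 1 terminates almost surely and returns an $\alpha$-coin. For a universal constant $C$,*
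$$\mathbb ET_0\le CL(kB+\lambda^2B^2),\qquad \mathbb P(F)\le9LbB.$$
*If $b=0$ then $T_1=0$. If $0<b\le1/B$ then $\mathbb ET_1\le CLB/b$.*

These bounds hold for fixed data and any value of $R$. They require neither a correctly specified model nor posterior concentration.

## 3 Complexity Analysis

### 3.1 Decision Cost Analysis

We first compare Algorithm 1 with all factories that have the same prior knowledge of the factors.

**Assumption 2 (Model class).** The set $\mathcal T\subset\mathbb R^d$ is compact, and $\mathcal F$ is a nonempty, convex, symmetric set of continuous functions on $\mathcal T$, closed under adding constants. A *model* consists of $[0,1]$-valued $p_1,\dots,p_n\in\mathcal F$ that are positive at $\theta$ and $\vartheta$.

A factory is *exact* if it terminates almost surely and returns an $\alpha$-coin for every model. It may choose adaptively which coin to flip and where. A model is *interior* if $|\log R|\le1$ and, for all $i$, $2p_i\in\mathcal F$ and $1/4\le p_i\le3/4$ on $\mathcal T$. The cost is governed by the modulus
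$$\Lambda(b)=\sup_{0\ne f\in\mathcal F}\frac{(\Delta f-b)_+}{\|f\|_\infty}\in[0,2].$$
By Lemma 2, this is the least weight of a rule with bias $b$ on all of $\mathcal F$.

**Theorem 1 (Optimal trimmed cost).** *Suppose that Assumption 2 holds.*

*(i) Let $p^\downarrow\in(0,1]$ and $\delta\in[0,1]$. For a suitable rule and $k$, Algorithm 1 is exact, and at every model with all $p_i(\theta),p_i(\vartheta)\ge p^\downarrow$ it satisfies*
$$\rho_\delta\le C\Big\{n+n^2\Lambda\Big(\frac{p^\downarrow\delta}{27n}\Big)^2\Big\}.$$
*If $\delta>0$, it also satisfies $\mathbb ET\le Cn^2/\delta$. Here $C$ depends only on $p^\downarrow$.*

*(ii) Let $0<\delta\le10^{-3}$ and $n\Lambda(112\delta/n)\ge1$. At every interior model, every exact factory satisfies*
$$\rho_\delta\ge\frac{n^2}{180^2}\,\Lambda\Big(\frac{112\delta}{n}\Big)^2.$$

*(iii) Let $\delta\in[0,1]$. At every interior model, every exact factory satisfies*
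$$\sqrt{\rho_\delta}+\sqrt{\delta\,\mathbb ET}\ge\frac{n\Lambda(0)}{90},$$
*where the second term is omitted if $\delta=0$.*

We now evaluate the modulus for three classes.

**Example 2 (Smoothness classes).** Let $\mathcal T=[-1,1]$ and $\theta,\vartheta\in[-1/2,1/2]$.

- *Polynomial:* $f$ has degree at most $D\ge1$. This holds for any simulator that uses $\theta$ only through $D$ Bernoulli draws with probability affine in $\theta$, such as bond percolation on a graph with $D$ edges.
- *Analytic:* $f$ extends holomorphically to the complex $r$-neighbourhood of $\mathcal T$, for some fixed $r\le1$, with $|f'|\le H$ there. Suppose a simulator draws a hidden $\psi\sim N(\theta,1)$ and then does anything at all with $\psi$. For $|y|\le1$, its coin satisfies $|p'(t+\mathrm iy)|\le e^{y^2/2}\sqrt{1+y^2}<3$.
- *Hölder:* for some $\beta>1$ and $D=\lceil\beta\rceil-1$, we have $|f^{(D)}(t)-f^{(D)}(t')|\le H|t-t'|^{\beta-D}$.

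**Proposition 3 (Modulus of smoothness classes).** *Let $\varepsilon=|\vartheta-\theta|>0$ and $0\le b\le c\varepsilon$. For the three classes respectively,*
$$\Lambda(b)\asymp\min\{1,D\varepsilon\},\qquad \min\{1,\varepsilon\log(\varepsilon/b)\},\qquad \min\{1,\varepsilon(\varepsilon/b)^{1/(\beta-1)}\}.$$
*The Riesz rule or the trivial rule attains these orders. The constant $c>0$ and the implied constants depend only on $r,H,\beta$.*

**Remark 1 (Off-site flips are necessary).** The proof of Theorem 1(ii) measures information only at the points where coins are flipped. For a factory confined to $\theta$ and $\vartheta$, take the perturbation $g$ in that proof to be affine, so that $\kappa\le10u^2/n^2$. When $\varepsilon\asymp n^{-1/2}$ and $n$ is large, this gives $\rho_\delta=\Omega(n^2)$ in all three classes.

### 3.2 Run Cost Analysis

For a run of $N$ iterations, we can apply Theorem 1 with $\delta\asymp1/N$. This is optimal for analytic factors but wasteful for Hölder factors. The effects of successive errors partly cancel, so a single audit of the whole trajectory can tolerate an error of order $N^{-1/2}$ per decision. Appendix A.5 constructs such a pooled audit.

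**Assumption 3 (Stationary run).** The factors lie in the analytic or the Hölder class, with $p_i\ge p^\downarrow>0$ on $\mathcal T$. The function $\pi_0$ is positive on $[-1/2,1/2]$ and zero elsewhere, and the posterior variance is at most $v/n$. The chain starts from a posterior draw and uses uniform random walk proposals of half-width $\varepsilon_0/\sqrt n$.

For $n\ge2$ and $N\ge1$, define
$$\Psi=\begin{cases}Nn\min\{n,\ \log^2(nN)\}&\text{(analytic)},\\ Nn\min\{n,\ (nN)^{1/(\beta-1)}\}&\text{(Hölder)}.\end{cases}$$

**Theorem 2 (Optimal run cost).**

*(i) Under Assumption 3, for every $\gamma\in(0,1)$, the first $N$ iterations of Barker's algorithm can be simulated exactly, using at most $C\Psi$ flips with probability at least $1-\gamma$. The constant $C$ depends only on $\gamma,p^\downarrow,v,\varepsilon_0$ and the class.*

*(ii) There are $c,n_0>0$, depending only on the class, for which the following holds for all $n\ge n_0$ and $N\ge1$. There are two models with the same $\pi_0$, with $3/8\le p_i\le5/8$, and with log-posterior second derivative in $[-3n/2,-n/2]$. Any procedure given one posterior draw and at most $c\Psi$ flips misses the posterior mean by at least $c/\sqrt{nN}$, with probability at least $1/3$, in one of the two models.*

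An error of order $1/\sqrt{nN}$ is what $N$ independent posterior draws achieve. It is also what $N$ iterations achieve when the marginal chain has bounded integrated autocorrelation time. In that regime, giving up exactness does not improve the worst-case order of the typical cost.

### 3.3 Synthesis

Take $|\vartheta-\theta|\asymp n^{-1/2}$, $n$ large and $0<\delta\le10^{-3}$. At interior models, Theorem 1 and Proposition 3 give the following optimal orders for one decision.

| Factors | Expected cost | Trimmed cost $\rho_\delta$ |
|---|---|---|
| Polynomial of degree $D$ | $n\min\{n,D^2\}$ | $n\min\{n,D^2\}$ |
| Analytic | $n^2$ | $n\min\{n,\log^2(n/\delta)\}$ |
| Hölder, $\beta>2$ | $n^2$ | $\min\{n^2,\ n^{\beta/(\beta-1)}\delta^{-2/(\beta-1)}\}$ |
| Hölder, $1<\beta\le2$ | $n^2$ | $n^2$ |

A bound on two derivatives, the order of smoothness used in [2], is thus exactly the threshold up to which off-site flips do not help.

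In the two middle rows, a gain in trimmed cost is paid for in expected cost. By Theorem 1(iii), any exact factory with $\rho_\delta=o(n^2)$ has $\mathbb ET=\Omega(n^2/\delta)$. Algorithm 1 attains this expected cost together with the optimal trimmed cost, so its expensive audits cannot be avoided.

## 4 Discussion

Off-site flips can take the place of a ratio estimator. The gain is most direct when the rule has no bias. No audits then occur, the algorithm consists of exponential clocks and 2-coin loops, and it matches the best rate in [2] in expectation. Besides polynomials, this covers trigonometric polynomials of degree $D$ on the circle, for which Riesz's formula gives $\lambda=D|\vartheta-\theta|$. The outcome probabilities of a quantum circuit with $D$ Pauli rotations by $\theta$ have this form [7].

Proposition 2 and Theorem 1 hold in any dimension, and the Riesz rule can be applied along the line through $\theta$ and $\vartheta$. The pooled audit is proved only for a scalar parameter, and we leave its dependence on dimension open.

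There are practical limitations. Exactness requires a valid bias bound, and hence known smoothness constants. Our constants deteriorate when the $p_i$ are small. Finally, we count only flips and report no experiments, so the data size at which Algorithm 1 overtakes the C2C remains to be measured.

## A Proofs of Main Text Propositions

Every loop below consists of independent, identically distributed passes. By Wald's identity, its expected cost is the expected number of passes times the expected cost of one pass.

### A.1 Proof of Proposition 1

A leaf has odds $\exp\{(a+A\,\mathbb EV)/m\}$. Each merge squares the odds, so the root has the stated log-odds.

Two independent coins with equal probability agree with probability at least $1/2$. A node therefore makes at most four calls to its children on average, and the root causes at most $m^2$ leaf calls. Since $q_0,q_1\ge e^{-1}$, a leaf uses at most $eA/m$ copies of $V$ on average. The total is at most $eAm\le eA(1+2A)\le6A(1+A)$. ∎

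### A.2 Proof of Proposition 2

*Inner loop.* Condition on the clocks. If $\eta>1$ or $b=0$, then AUDITED has log-odds $\ell$ by Proposition 1. Otherwise, by Poisson thinning, the audit confirms $C=1$ with probability $e^{-\eta+d/2}$ and confirms $C=0$ with probability $e^{-\eta-d/2}$. The output therefore has log-odds $(\ell-d)+d=\ell$. Each pass terminates with probability at least $e^{-3/2}$, so on average there are at most $4.5$ passes and $9\eta$ audit coins.

*Outer loop.* Let $a_1=\int f_1\sigma(\ell)$ and $a_0=\int f_0\sigma(-\ell)$. A pass returns $J$ with probability $a_J/2$, and (1) gives $a_1=Ra_0$. Hence the output is an $\alpha$-coin. Since $\sigma(-\ell)=f_1/(f_1+Rf_0)$, the Cauchy–Schwarz inequality gives
$$a_0+a_1=\int\frac{f_0f_1}{\alpha f_0+(1-\alpha)f_1}\ge\Big(\int\sqrt{f_0f_1}\Big)^2.$$
The right side factorises over the clocks. A clock with rates $q$ and $q'$ on the two sides contributes
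$$\frac{4qq'}{(q+q')^2}\ge\exp\Big\{-\frac{(q-q')^2}{4qq'}\Big\}.$$
For each $i$, the exponents telescope:
$$\sum_{j=1}^k\frac{(\Delta p_i/k)^2}{p_{i,j-1}p_{ij}}=\frac{\Delta p_i}{k}\Big(\frac1{p_i(\theta)}-\frac1{p_i(\vartheta)}\Big)=\frac{(\Delta p_i)^2}{k\,p_i(\theta)p_i(\vartheta)}.$$
Thus $a_0+a_1\ge e^{-\chi/(4k)}$, and there are at most $L$ outer passes on average.

*Cost of an outer pass.* The clocks cost at most $kB$ flips on average. Moreover $\mathbb ES\le B$, and $\mathbb ES^2\le2B^2$ by Minkowski's inequality. By Proposition 1, the mean contribution to $T_0$ is at most
$$kB+27(\lambda B+2\lambda^2B^2)\le C(kB+\lambda^2B^2).$$
Given the clocks, an audit or fallback occurs with probability at most $9\eta$, whose mean is at most $9bB$.

Now let $0<b\le1/B$, so that $b\le1$. An audit coin uses a bounded expected number of calls to LIN with $A=(\lambda+2)/b$, and so costs at most $C/b^2$. Audits therefore contribute at most $CB/b$. The fallback contributes at most $\mathbb E[12S(1+2S)]\le CB^2\le CB/b$. Multiplying each bound by $L$ completes the proof. ∎

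### A.3 Proof of Theorem 1

*(i)* Put $b=p^\downarrow\delta/(27n)$ and take the rule of weight $\lambda=\Lambda(b)$ from Lemma 2. Then $|\Delta p_i|\le\lambda+b$, so
$$k=1+\big\lfloor n(\lambda+b)^2/(p^\downarrow)^2\big\rfloor$$
exceeds $\chi$, and $L<3$. Also $B\le n/p^\downarrow$. Proposition 2 gives $\mathbb P(F)\le\delta$, and hence
$$\rho_\delta\le\mathbb ET_0\le C(n+n^2\lambda^2).$$
For $\delta>0$ it also gives $\mathbb ET_1\le Cn^2/\delta$.

*(ii) and (iii).* Fix $b\ge0$ and $0<\lambda<\Lambda(b)$, and choose $f\in\mathcal F$ with $\Delta f>b+\lambda\|f\|_\infty$. For $0<u\le1$, define
$$g=\frac{u}{n\Delta f}\,\{f-f(\theta)\},\qquad p_i'=p_i+g.$$
Then $g(\theta)=0$, $g(\vartheta)=u/n$ and $\|g\|_\infty\le2u/(n\lambda)$. Suppose that
$$u\le n\Delta f/2\qquad\text{and}\qquad u\le n\lambda/16.\tag{2}$$
The first condition gives $2g\in\mathcal F$, so $p_i'\in\mathcal F$ by convexity. The second gives $1/8\le p_i'\le7/8$. Hence $p'$ is a model. Bounding relative entropy by the chi-squared divergence, each flip has relative entropy at most
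$$\kappa=10\|g\|_\infty^2\le40u^2/(n\lambda)^2.$$

Passing from $p$ to $p'$ raises the log-odds by at least $n\log(1+u/n)\ge u/2$. Since $\sigma'\ge1/7$ on $[-1,3/2]$, it raises $\alpha$ by at least $u/14$. Lemma 3 now yields
$$\frac u{14}\le\frac{\sqrt{40}\,u}{n\lambda}\sqrt{\rho_\delta}+\min\Big\{2\delta,\ \frac{\sqrt{40}\,u}{n\lambda}\sqrt{\delta\,\mathbb ET}\Big\}.\tag{3}$$

For (ii), take $b=112\delta/n$ and $u=56\delta$. Condition (2) holds once $n\lambda\ge0.9$. The first term of the minimum in (3) equals $u/28$, so $\sqrt{\rho_\delta}\ge n\lambda/(28\sqrt{40})$. Let $\lambda\uparrow\Lambda(b)$.

For (iii), we may assume $\Lambda(0)>0$. Take $b=0$ and $u$ small enough for (2). Use the second term of the minimum, divide by $u$, and let $\lambda\uparrow\Lambda(0)$. ∎

### A.4 Proof of Proposition 3

*Upper bounds.* Let $|t|\le1/2$ and $h\le1/2$. The functional $\nu_t$ is exact on the degree-$D$ Taylor polynomial of $f$ at $t$. Hence $|\nu_t(f)-f'(t)|$ is at most $D/h$ times the largest Taylor remainder on $[t-h,t+h]$.

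In the Hölder class this remainder is at most $Hh^\beta$. In the analytic class, with $h=r/2$, Cauchy's estimates for $f'$ bound it by $\sum_{j>D}Hr2^{-j}/j\le Hr2^{-D}/D$. Therefore
$$|\nu_t(f)-f'(t)|\le\begin{cases}DHh^{\beta-1}&\text{(Hölder)},\\ 2H2^{-D}&\text{(analytic)},\end{cases}\tag{4}$$
and the bias of the Riesz rule is at most $\varepsilon$ times this.

Choose $h=\{b/(DH\varepsilon)\}^{1/(\beta-1)}$ in the Hölder class, $D=\lceil\log_2(2H\varepsilon/b)\rceil$ in the analytic class, and $h=1/2$ for polynomials. The weight $D\varepsilon/h$ then has the claimed order, unless it exceeds $2$, in which case we use the trivial rule. We also use the trivial rule for $b=0$ in the analytic and Hölder classes.

*Lower bounds.* Let $t_0=(\theta+\vartheta)/2$ and $f(t)=\pm a\sin(\omega(t-t_0))$, with $0<\omega\le1/\varepsilon$. For the appropriate sign, $\Delta f\ge0.95\,a\omega\varepsilon$. If $f\in\mathcal F$ and $b\le a\omega\varepsilon/2$, it follows that $\Lambda(b)\ge\omega\varepsilon/3$. Both conditions hold for
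$$a=\tfrac12H\omega^{-\beta},\quad\omega=\min\big\{1/\varepsilon,\ (H\varepsilon/(4b))^{1/(\beta-1)}\big\}\qquad\text{(Hölder)},$$
$$a=He^{-\omega}/\omega,\quad\omega=\min\big\{1/\varepsilon,\ \log(H\varepsilon/(2b))\big\}\qquad\text{(analytic)}.$$

For polynomials, $\mathcal F$ is a linear space, so $\Lambda(b)=\Lambda(0)$. Let $\omega$ be the largest odd integer not exceeding $\min\{D,1/\varepsilon\}$. Then $f(t)=\sin(\omega\arcsin((t-t_0)/2))$ is a polynomial of degree $\omega$ with $\|f\|_\infty\le1$ and $|\Delta f|\ge\omega\varepsilon/3$. ∎

### A.5 Proof of Theorem 2

*(i)* Put $\varepsilon=\varepsilon_0/\sqrt n$. Proposals outside the support are rejected without flips. Theorem 1(i) with $\delta=0$ gives an expected run cost of $O(Nn^2)$, so it remains to attain the other branch of $\Psi$.

For analytic factors, tune Algorithm 1 as in Appendix A.3 with $\delta=\gamma/(2N)$. By (4), the weight is $O(\varepsilon\log(nN))$ at every step. With probability at least $1-\gamma/2$, no audit or fallback occurs during the run. The other flips have expected total $O(Nn\log^2(nN))$, and Markov's inequality finishes this case.

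For Hölder factors we proceed in four steps.

*Step 1: approximate decisions.* The bounds on $p_i$ and on its Hölder seminorm also bound its intermediate derivatives. By the chain rule, $\log p_i$ is then $\beta$-Hölder with a constant $H'$ depending only on $\beta,H,p^\downarrow$.

Put $K=2-\log p^\downarrow$. Applying Lemma 1(a) to a $p_i(t)/2$-coin gives a coin of probability $\{1-\log p_i(t)\}/K$ at bounded expected cost. Let $\mu$ be the Riesz rule, with $h\le1/2$ fixed for the whole run. In Proposition 1, take $A=nK\lambda$, and let $V$ be $-s$ times this coin at $\tau$ for a uniform $i$. Since $\mu$ annihilates constants, we obtain a coin of probability
$$\tilde\alpha=\sigma\Big(\log R_0+\sum_i\mu(\log p_i)\Big)$$
at expected cost $O(n/h^2)$.

At iteration $l$, let $J_l(t)$ be the indicator of the segment from $\theta_l$ to $\vartheta_l$, multiplied by the sign of $\vartheta_l-\theta_l$. Set $J_l=0$ if the proposal leaves the support. The true log-odds exceed the approximate ones by
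$$d_l=\int e(t)J_l(t)\,dt,\qquad e(t)=\sum_i\{(\log p_i)'(t)-\nu_t(\log p_i)\}.$$
The function $e$ is the same for all iterations. With $\eta=n\varepsilon DH'h^{\beta-1}$, (4) gives $|e|\le\eta/\varepsilon$ and $|d_l|\le\eta$. Fix $\gamma'\in(0,1/4]$, and take the largest $h\le1/2$ for which $\eta\sqrt N\le\gamma'$.

*Step 2: a trial run.* Condition on the starting point and the proposal increments. At each iteration, flip two $\tilde\alpha_l$-coins. If they agree, follow their decision and set $\xi_l=0$. Otherwise draw a fair sign $\xi_l$ and accept if it is positive. The *record* $\zeta$ of all decisions and all $\xi_l$ lies in a finite set. Under its law $Q$, the four outcomes of an iteration have probabilities
$$\tilde\alpha_l^2,\qquad(1-\tilde\alpha_l)^2,\qquad\tilde\alpha_l(1-\tilde\alpha_l),\qquad\tilde\alpha_l(1-\tilde\alpha_l).$$
Define a second law $P$ by multiplying the last two by $1+\xi_ly_l$, where
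$$y_l=\frac{\alpha_l-\tilde\alpha_l}{\tilde\alpha_l(1-\tilde\alpha_l)}.$$
Since $|(\log\sigma')'|\le1$, we have $|y_l-d_l|\le e^{|d_l|}-1-|d_l|\le\eta^2$. In particular $|y_l|\le5\eta/4<1/2$, so $P$ is a probability law. Under $P$ each move is accepted with conditional probability $\alpha_l$, so the decisions form an exact Barker run.

We also have $|\log(1+\xi_ly_l)-\xi_ld_l|\le3\eta^2$. Writing $Z(t)=\sum_l\xi_lJ_l(t)$, this gives
$$\Big|\log\frac{P(\zeta)}{Q(\zeta)}\Big|\le Y(\zeta):=\frac\eta\varepsilon\int|Z(t)|\,dt+3N\eta^2.\tag{5}$$
The bound $Y$ can be computed from the record.

*Step 3: the pooled audit.* Keep the trial record with probability $(1-\gamma')e^{-Y(\zeta)}$. Otherwise replace it by a record drawn with probability proportional to
$$G(\zeta)=P(\zeta)-(1-\gamma')e^{-Y(\zeta)}Q(\zeta)\ge\gamma'P(\zeta).$$
The probability of replacement is $\sum_\zeta G(\zeta)$, so the final record has law $P$.

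Each $G(\zeta)$ is a polynomial with known coefficients in finitely many probabilities $\alpha_l$ and $\tilde\alpha_l$. We have coins for these, from Algorithm 1 with the trivial rule and from Step 1. Their log-odds have known bounds in terms of $\pi_0$, $n$ and $p^\downarrow$, so $G$ has a known positive lower bound. Lemma 4 therefore supplies the replacement in almost surely finite time.

*Step 4: replacement is rare.* Now average over the starting point and the increments. By (5), the trial record is kept with probability
$$(1-\gamma')\,\mathbb E_Qe^{-Y}\ge(1-\gamma')\,\mathbb E_Pe^{-2Y}\ge1-\gamma'-2\,\mathbb E_PY.$$
Under $P$ the chain is stationary, so $q(t)=P(J_l(t)\ne0)$ does not depend on $l$. Given the past and the proposal, $\xi_l$ has mean $2\tilde\alpha_l(1-\tilde\alpha_l)y_l$, which is at most $\eta$ in absolute value. Splitting $Z(t)$ into a martingale and its compensator gives
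$$\mathbb E_P|Z(t)|\le\sqrt{Nq(t)}+\eta Nq(t).$$

Clearly $\int q\le\varepsilon$. If $\bar\theta$ is the posterior mean, the variance bound gives $\int q(t)\{1+n(t-\bar\theta)^2\}\,dt\le C\varepsilon$. By the Cauchy–Schwarz inequality,
$$\int\sqrt q\le\Big(C\varepsilon\int\frac{dt}{1+n(t-\bar\theta)^2}\Big)^{1/2}\le C'\varepsilon.$$
Thus $\mathbb E_PY=O(\eta\sqrt N+\eta^2N)=O(\gamma')$.

Choose $\gamma'$ so that replacement has probability at most $\gamma/2$. The trial run has expected cost
$$O(Nn/h^2)=O\big(Nn(nN)^{1/(\beta-1)}\big),$$
and Markov's inequality proves (i).

*(ii)* Take $\pi_0(t)=e^{-nt^2/2}$ on $[-1/2,1/2]$. For a small constant $u_0\le\min\{H,1/4\}$, put
$$u=\frac{u_0}{\sqrt N},\qquad a=\frac u{\omega\sqrt n},\qquad g(t)=a\sin(\omega t),\qquad p_i^\pm=\frac{1\pm g}2.$$
Here $\omega=\min\{\sqrt n,\tfrac12\log(nN)\}$ in the analytic class, and $\omega=\min\{\sqrt n,(nN)^{1/(2\beta-2)}\}$ in the Hölder class. These choices give $a\omega e^\omega\le H$ and $a\omega^\beta\le H$ respectively, so both models lie in the class.

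For $n\ge8$ we have $a\le1/4$. Also $|g''|\le u$ and $|g'|\le u$, so $|(\log(1\pm g))''|\le4u/3+2u^2<1/2$. This proves the stated range and curvature bounds.

Let $z=\sqrt n\,t$ and $\bar\omega=\omega/\sqrt n\le1$, and let $\mathbb E$ refer to the normalised $\pi_0$. Then $ng=u\sin(\bar\omega z)/\bar\omega$, so $|ng|\le u|z|$, and the binomial expansion gives
$$|(1+g)^n-1-ng|\le u^2z^2e^{|z|}/2.$$
For an untruncated standard normal $z$, the mean of $z\sin(\bar\omega z)/\bar\omega$ is $e^{-\bar\omega^2/2}>0.6$. The integrand is dominated by $z^2$, so the truncated mean exceeds $1/2$ for $n\ge n_0$, uniformly in $\bar\omega$. Hence
$$\mathbb E[z(1+g)^n]\ge u/2-Cu^2,\qquad\mathbb E|(1+g)^n-1|\le Cu.$$
The two posteriors are reflections of each other. For small $u_0$, their means therefore have opposite signs and absolute value at least $u/(4\sqrt n)$, and their total variation distance is at most $1/6$.

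A flip has relative entropy at most $5a^2$ between the two models. By the chain rule and Pinsker's inequality, up to $1/(90a^2)$ flips add at most $1/6$ to the total variation distance. Any estimate therefore fails to have the correct sign with probability at least $1/3$ in one of the models. Finally, $a^{-2}=nN\omega^2/u_0^2$ is at least a constant multiple of $\Psi$. ∎

## B Further Lemmas

**Lemma 1 (Nacu and Peres [14, Theorems 1 and 2, Proposition 21]).**

*(a) Let $f$ map an open interval $I\subset(0,1)$ analytically into $(0,1)$, and let $I'\subset I$ be compact. There is a factory that turns $q$-coins into an $f(q)$-coin for all $q\in I'$, with expected number of inputs bounded on $I'$.*

*(b) For every $\epsilon>0$, there is a factory that turns $q$-coins into a $2q$-coin for all $q\in[0,1/2-\epsilon]$.*

**Lemma 2 (Duality).** *Under Assumption 2, the least weight of a rule satisfying $|\Delta f-\mu(f)|\le b$ for all $f\in\mathcal F$ is attained and equals $\Lambda(b)$.*

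*Proof.* A rule of weight $\lambda$ gives $\Delta f-b\le\lambda\|f\|_\infty$, so $\lambda\ge\Lambda(b)$.

Conversely, the continuous convex function $\Lambda(b)\|f\|_\infty$ dominates the affine function $\Delta f-b$ on the convex set $\mathcal F$. By Hahn–Banach separation, there are a constant $a$ and a continuous linear functional $\mu$ such that
$$a+\mu(f)\le\Lambda(b)\|f\|_\infty\ \text{ on }C(\mathcal T),\qquad\Delta f-b\le a+\mu(f)\ \text{ on }\mathcal F.$$
The first inequality forces $a\le0$ and $\|\mu\|\le\Lambda(b)$. The second, with the symmetry of $\mathcal F$, gives $|\Delta f-\mu(f)|\le b$. Finally, $\mu$ is a signed measure by the Riesz representation theorem, and its Jordan decomposition expresses it as a rule of weight $\|\mu\|$. ∎

**Lemma 3 (Comparison of two models).** *Let $p,p'$ be models with acceptance probabilities $\alpha,\alpha'$. Suppose that the relative entropy of a $p_i(t)$-coin with respect to a $p_i'(t)$-coin is at most $\kappa$ for all $i,t$. Every exact factory satisfies*
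$$|\alpha-\alpha'|\le\sqrt{\kappa\rho_\delta}+\min\{2\delta,\sqrt{\kappa\delta\,\mathbb ET}\},$$
*where the costs are computed under $p$.*

*Proof.* By the chain rule, the relative entropy of an adaptively generated transcript is at most $\kappa$ times its expected length under the first law. For $\delta=0$, the claim follows from Pinsker's inequality.

Let $\delta>0$, take $\rho>\rho_\delta$, and put $M=\lfloor\rho/\delta\rfloor$. Definition 1 and Markov's inequality give
$$q:=\mathbb P(T>M)\le2\delta,\qquad\mathbb E\min\{T,M\}\le\rho+\delta M\le2\rho.$$
Consider a hybrid experiment in which the first $M$ flips follow $p$ and all later flips follow $p'$. Let $\alpha''$ be its probability of returning $1$.

The hybrid differs from the $p'$-experiment only in the first $M$ flips, so Pinsker's inequality gives $|\alpha''-\alpha'|\le\sqrt{\kappa\rho}$. It differs from the $p$-experiment only on $\{T>M\}$. Applying Pinsker's inequality conditionally on that event, when $q>0$, gives
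$$|\alpha-\alpha''|\le q\min\Big\{1,\sqrt{\kappa\,\mathbb E[T\mid T>M]/2}\Big\}\le\min\{2\delta,\sqrt{\kappa\delta\,\mathbb ET}\}.$$
Add the two bounds and let $\rho\downarrow\rho_\delta$. ∎

**Lemma 4 (Polynomial weights).** *For each $\zeta$ in a finite set, let $G(\zeta)$ be a polynomial with known coefficients in the probabilities of finitely many available coins. If the $G(\zeta)$ have a known positive lower bound, then we can sample $\zeta$ with probability proportional to $G(\zeta)$ in almost surely finite time.*

*Proof.* Let $M$ exceed the sum of the absolute coefficients of each polynomial. Separating positive and negative coefficients gives $G(\zeta)/M=q_+-q_-$. Coins for $q_\pm$ are obtained by multiplying and mixing the given coins.

Mixing once more gives a coin of probability $(1-q_++q_-)/2$, which lies below $1/2$ by a known margin. By Lemma 1(b) we can double it, and the complement of the result is a $G(\zeta)/M$-coin. Propose $\zeta$ uniformly and accept it with this coin, repeating until acceptance. ∎
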